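\documentclass[10pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\w}{{\bf w}}
\newcommand{\h}{{\bf h}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\G}{{\bf G}}
\newcommand{\R}{{\bf R}}
\newcommand{\B}{{\bf B}}
\newcommand{\Q}{{\bf Q}}
\newcommand{\bmu}{\bar\mu}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}

\title{Limit Cycles in the Mean Flow of the\\ Zero Attracting PNLMS Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zero attracting PNLMS algorithm identifies sparse systems by combining proportionate step sizes with an $l_1$ zero attractor. Its steady state analysis takes for granted that the weights and the gains settle down. We ask whether they do. In the usual small step size mean model, which is exact for binary input, the answer is decided by the color of the input. For white input, every solution converges. For every nonwhite input whose autocorrelation tends to zero, and every gain floor $\rho_g\le 1/2$, each sufficiently long filter has a stable limit cycle for some attractor strength and some system with three active taps. We also give an explicit three tap example in which the model has no stable equilibrium and oscillates when started from zero. In that example, with bounded Markov input, bounded noise and a large regularization constant, the steady state fluctuation of the actual recursion does not vanish with the step size.
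\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{cho} paths and multipath channels often have a few significant coefficients among many negligible ones. Adaptive filters exploit this in two main ways. The proportionate normalized LMS (PNLMS) algorithm \cite{Dutt} gives larger steps to larger weights, while the zero attracting LMS algorithm \cite{Chen} pulls all weights towards zero. Das and Chakraborty \cite{Das}, \cite{Das2} joined the two in the ZA-PNLMS algorithm. Their distinctive choice is to weight the $l_1$ penalty by the inverse of the gain matrix, so that the gains multiply the error term of the update and do not multiply the attractor. They then compute the steady state bias, treating the gains as nearly constant at large times. Other studies of zero attracting filters \cite{Su}, \cite{Jie}, of proportionate filters \cite{Wagner}, \cite{Lima} and of their combination \cite{Salman} also describe performance under simplifying assumptions. To our knowledge, it has not been asked whether the ZA-PNLMS weights come to rest at all. The question is easy to overlook, since each of the two mechanisms alone descends a convex cost in the mean model. Moreover, there is no signal feedback loop of the kind that causes bursting in adaptive hybrids \cite{Seth}.

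In this paper, we answer this question for the small step size form of the mean model of \cite{Das}, with the dependence of the gains on the weights kept in full. For white input, the model always converges (Theorem 1). Among inputs with decaying correlation, and for a gain floor of at most $1/2$, no other input has this property: any coloring, however weak, produces a stable limit cycle for some sparse system (Theorem 2). For a class of inputs that includes the colored Gaussian autoregressive ones, the cycles also occur in the exact averaged equation. These cycles are local and may be small. We therefore also analyze an explicit example that has no stable equilibrium (Theorem 3). Corollaries 1 and 2 draw the consequences for the random recursion with bounded data, without the independence assumption.

The closest mathematical work concerns competitive neural networks. Grossberg \cite{Gross} proved convergence of populations that interact through a single competition signal, and our proof for white input adapts his idea of comparing each growth term with that signal. The new features here are the discontinuous attractor and a second coupling, through the gain floor. Cohen and Grossberg \cite{CG} observed that slowing the competitive feedback can cause oscillation. We show that input correlation creates such a lag inside the filter.

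\section{The Algorithm and Its Mean Flow}
Let $x(n)$ be a stationary input with zero mean, unit variance and autocorrelation $r_k$. Put $\x(n)=[x(n),\cdots,x(n-L+1)]^T$ and $\R=E[\x(n)\x^T(n)]$. The unknown system is $\h$, the observation noise is $v(n)$, and $e(n)=(\h-\w(n))^T\x(n)+v(n)$. Fix $\delta>0$, $\delta_P>0$ and $0<\rho_g<1$, and define
\begin{equation}
m=\max(\delta,\|\w\|_\infty),\quad \theta=\rho_g m,\quad \gamma_i=\max(\theta,|w_i|),\quad \Gamma=\sum_{i=0}^{L-1}\gamma_i,\quad g_i=\gamma_i/\Gamma .
\end{equation}
We call $\theta$ the floor. The gain matrix $\G=\G(\w)={\rm diag}(g_i)$ has unit trace, and $g_i\ge\rho_g/L$. The ZA-PNLMS update \cite{Das} is
\begin{equation}\label{alg}
\w(n+1)=\w(n)+\frac{\mu e(n)\G(\w(n))\x(n)}{\x^T(n)\G(\w(n))\x(n)+\delta_P}-\rho\sgn(\w(n)).
\end{equation}
As in \cite{Das}, $\rho$ is proportional to $\mu$. We write $\bmu=\mu/(1+\delta_P)$ and $\rho=\lambda\bmu$, and keep $\lambda>0$ fixed when $\mu\to0$.

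Averaging (\ref{alg}) on the time scale $t=n\bmu$ gives the \emph{exact flow}
\begin{equation}\label{exact}
\dot\w\in\G(\w)\B(\w)(\h-\w)-\lambda\Sgn(\w),\qquad \B(\w)=E\left[\frac{(1+\delta_P)\,\x\x^T}{\x^T\G(\w)\x+\delta_P}\right].
\end{equation}
Here $\Sgn$ acts entrywise and equals $\sgn$, except that $\Sgn(0)=[-1,1]$. The angular discretization used in \cite{Das} amounts to replacing $\x^T\G\x$ by its mean, which is $1$. This gives the \emph{model flow}
\begin{equation}\label{model}
\dot\w\in\G(\w)\R(\h-\w)-\lambda\Sgn(\w).
\end{equation}
The two flows coincide for binary ($\pm1$) input, since then $\x^T\G\x=1$. For any bounded input, $\B(\w)=\R+O(1/\delta_P)$ uniformly in $\w$.

The local Lipschitz constants of $\G$ and $\B$ are $O(1/m)$, so the first term of each flow is globally Lipschitz. Since $\Sgn$ is maximal monotone, each flow has a unique forward solution $\Phi_t(\w)$, which depends continuously on $\w$ \cite{Brezis}. Both flows are unchanged when $\w,\h,\delta,\lambda$ are multiplied by a common positive factor.

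It is useful to compare with an unweighted $l_1$ penalty, which would give the attractor $\rho\G\sgn(\w)$. The model flow would then be $\dot\w=-\G{\bf p}$, where ${\bf p}$ is a subgradient of
\[
J(\w)=\tfrac12(\w-\h)^T\R(\w-\h)+\lambda\|\w\|_1 .
\]
Hence $\dot J=-{\bf p}^T\G{\bf p}\le-(\rho_g/L)\|{\bf p}\|^2$, and for positive definite $\R$ every solution would converge to the minimizer of $J$. The same computation covers PNLMS ($\lambda=0$) and zero attracting NLMS ($\G={\bf I}/L$). The oscillations below are thus due to the particular way in which (\ref{alg}) combines the two mechanisms.

\section{Convergence Analysis of the ZA-PNLMS Algorithm}
We first rewrite the model flow and record an auxiliary planar system. We then treat white input, colored input and the random recursion in turn.

\subsection{A Competitive Form of the Model Flow}
On bounded sets, $\Gamma$ lies between positive constants. Multiplying the right side of (\ref{model}) by $\Gamma$ therefore only changes the time variable along bounded solutions. The result is
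\begin{equation}\label{comp}
\dot w_i\in\gamma_i\,[\R(\h-\w)]_i-c\,\Sgn(w_i),\qquad c=\lambda\Gamma(\w).
\end{equation}
A weight above the floor increases its own gain as it grows. It also increases the common attraction $c$, which opposes every weight.

\subsection{A Planar Oscillator}
\begin{lemma}\label{planar}
For $A$ slightly larger than $-1/2$, the system
\begin{equation}\label{osc}
\xi'=A\xi-\eta-\xi^2,\qquad \eta'=\xi+\eta/2
\end{equation}
has a hyperbolic attracting periodic orbit.
\end{lemma}
\begin{proof}
Eliminating $\eta$ gives the Bogdanov--Takens form
\[
\xi''=(A+\tfrac12)\xi'-(1+\tfrac A2)\xi+\tfrac12\xi^2-2\xi\xi' .
\]
As $A$ increases through $-1/2$, the eigenvalues at the origin cross into the right half plane with nonzero speed, at $\pm i\Omega$ with $\Omega^2=3/4$. At the crossing, $X=\xi$ and $Y=-\xi'/\Omega$ satisfy $X'=-\Omega Y$ and $Y'=\Omega X+g$, where $g=-X^2/(2\Omega)-2XY$. The first Lyapunov coefficient is $-g_{XY}(g_{XX}+g_{YY})/(16\Omega)=-1/6$. It is negative, so the Hopf bifurcation is supercritical \cite[Sec.~3.4]{GH}.
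\end{proof}

We fix such an $A$. We shall use the following standard consequence of Fenichel's theorem \cite{Fen}. Consider a smooth system
\[
{\bf u}'={\bf F}({\bf u},\zeta,\omega),\qquad \omega\zeta'=-k\zeta+\omega F_0({\bf u},\zeta,\omega),\qquad k>0 .
\]
If ${\bf u}'={\bf F}({\bf u},0,0)$ has a hyperbolic attracting periodic orbit, then the full system has one nearby for all small $\omega>0$. This holds uniformly in further parameters that range over a compact set.

\subsection{Convergence for White Input}
\begin{theorem}\label{white}
Let $\R={\bf I}$. For all $L,\h,\lambda,\rho_g$ and $\delta$, every solution of the model flow converges to an equilibrium.
\end{theorem}
\begin{proof}
By changing the signs of coordinates, we may assume $h_i\ge0$. In (\ref{model}), $\dot w_i\ge\lambda$ if $w_i<0$, and $\dot w_i\le-\lambda$ if $w_i>h_i$. Thus $0\le w_i\le h_i$ after a finite time. From then on we use (\ref{comp}). With $b_i(y)=y(h_i-y)$, we have almost everywhere
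\begin{equation}\label{barrier}
\dot w_i\ge b_i(w_i)-c,\qquad\text{with equality if } w_i\ge\theta .
\end{equation}
Near any given point, $\Gamma$ is a nondecreasing Lipschitz function of only those weights that are at or above the floor there. These weights are positive, hence continuously differentiable in time. So whenever $\dot c>0$, one of them has positive derivative, and $b_j(w_j)>c$ for some $j$.

We first show that $c(t)$ converges. Suppose instead that $\liminf c<c_0<\bar c=\limsup c$. Choose $t_n\to\infty$ with $c(t_n)\to\bar c$. If $c$ exceeds $\bar c$ at arbitrarily late times, choose them with $c(t_n)>\bar c$. For large $n$, the component of $\{c\ge c_0\}$ containing $t_n$ is a compact interval $[t_n^-,t_n^+]$, with $c=c_0$ at both ends and $t_n^-\to\infty$. Move $t_n$ to the first point of this interval at which $c$ attains its maximum $c_n$. Then still $c_n\to\bar c$.

There are times with $\dot c>0$ arbitrarily close to $t_n$. By continuity, some $j$ satisfies $b_j(y_n)\ge c_n$, where $y_n=w_j(t_n)$. Along a subsequence, $j$ is fixed and $y_n\to\bar y$, so that $b_j(\bar y)\ge\bar c$. On $[t_n^-,t_n^+]$, the function $z=w_j-y_n$ satisfies
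\begin{equation}\label{lin}
\dot z\ge k(t)z+(c_n-c(t)),\qquad |k(t)|\le h_j,\qquad z(t_n)=0,
\end{equation}
by (\ref{barrier}), with $k=h_j-w_j-y_n$. As $c_n-c\ge0$, we get $z\le0$ before $t_n$ and $z\ge0$ after $t_n$.

Since $c$ is Lipschitz in time, there is $\tau>0$ such that, for large $n$, $c_n-c\ge(\bar c-c_0)/2$ during the first and the last $\tau$ time units of the interval. Integrating (\ref{lin}) over these two pieces gives
\[
z(t_n^-)\le-\Delta,\qquad z(t_n^+)\ge\Delta,\qquad \Delta=\tfrac12(\bar c-c_0)\tau e^{-h_j\tau}.
\]
Consequently $w_j$ crosses every level of $(\bar y-\Delta,\bar y+\Delta)$ downwards at arbitrarily late times. By (\ref{barrier}), this requires $b_j\le\bar c$ on that interval. Hence $\bar y$ is the vertex of the parabola $b_j$, and $b_j(y)=\bar c-(y-\bar y)^2$. In particular, $c_n\le\bar c$. By the choice of $t_n$, this means that $c\le\bar c$ at all late times. Now (\ref{barrier}) gives $\dot w_j\ge-(w_j-\bar y)^2$, so $w_j$ cannot reach $\bar y$ from above. This contradiction shows that $c$ has a limit $c_\infty$.

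Next we identify the largest weight. If $h_i\ge h_j$ and $w_j>w_i$, then (\ref{comp}) gives $\dot w_j-\dot w_i\le h_i(w_j-w_i)$. By Gronwall's inequality, the relation $w_i\ge w_j$ persists once it holds. Thus every pair of weights is eventually ordered, and one fixed index $l$ has $w_l=\|\w\|_\infty$ at all late times.

Finally, suppose that a bounded Lipschitz function $y\ge0$ satisfies $\dot y=\phi(y)+o(1)$ whenever $y>0$, where $\phi$ is continuous and has finitely many zeros. Then $y$ converges, because a positive level with $\phi\ne0$ can eventually be crossed in one direction only. Apply this to $w_l$, with $\phi(y)=\max(\rho_g\delta,y)(h_l-y)-c_\infty$. It follows that $\theta$ has a limit $\theta_\infty>0$. Apply it again to each $w_i$, with $\phi(y)=\max(\theta_\infty,y)(h_i-y)-c_\infty$. Thus $\w$ converges, and its limit is an equilibrium by continuity of the flow.
\end{proof}

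\subsection{Oscillation for Colored Input}
By a stable limit cycle, we mean a nonconstant periodic orbit that is asymptotically stable in the whole space $\mathbb R^L$.

\begin{theorem}\label{color}
Let $\rho_g\le1/2$. Suppose that $r_k\to0$, and that $r_k\ne0$ for some $k\ge1$.
\begin{enumerate}
\item[(a)] For every sufficiently large $L$, there are $\lambda>0$ and a system $\h$ with three nonzero taps for which the model flow has a stable limit cycle.
\item[(b)] Suppose also that the input is ergodic, that $E[x^4(n)]<\infty$, and that infinitely many $r_k$ are nonzero. Then, for each $\delta_P>0$, the same holds for the exact flow. The three taps can be chosen independently of $L$, and the diameter of the cycle stays bounded away from zero as $L\to\infty$.
\end{enumerate}
\end{theorem}

The proof uses a correlated pair of taps to delay the response of $c$ to a third, distant tap.

\begin{proof}
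There is a lag $k$ with $0<r:=|r_k|\le1/2$. This is clear if infinitely many correlations are nonzero. Otherwise, take the last nonzero one. The covariance matrices of $x(0),x(k),x(2k),\ldots$ are then tridiagonal and positive semidefinite, which forces $|r_k|\le1/2$.

\emph{Reduction to three taps.} By scaling, take $\delta=1/2$. For a large $N$, let $\{i_1,i_2\}=\{N,N+k\}$, ordered so that $|r_{i_1}|\le|r_{i_2}|$, and let $i_3=0$. Write $w_{i_j}=\sigma_jy_j$ and $h_{i_j}=\sigma_j\hat h_j$ with signs $\sigma_j$, and set all other entries of $\w$ and $\h$ to zero. The signs can be chosen so that
\[
\Q=[\sigma_j\sigma_l\,r_{i_j-i_l}]=\begin{pmatrix}1&r&a_1\\ r&1&a_2\\ a_1&a_2&1\end{pmatrix},\qquad |a_1|\le a_2 .
\]
Put $\nu=1/(1+(L-3)\rho_g)$ and $\lambda=\ell\nu$. In the region where $y_1>\max(\delta,y_2,y_3)$ and $y_2,y_3>\rho_gy_1$, the three active equations of (\ref{comp}) are
\begin{equation}\label{three}
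\dot\y=\y\circ\Q(\hat\h-\y)-\ell(y_1+\nu y_2+\nu y_3){\bf 1},
\end{equation}
where $\circ$ is the entrywise product. For now, regard $a_1,a_2$ and $\nu\ge0$ as small free parameters, with $|a_1|\le a_2$ and $a_2+\nu>0$.

\emph{Choice of constants.} For $0<p<1$, define
\[
\ell_0=\frac{p^2(1-r^2)}{1+rp},\qquad s_0=\sqrt{\ell_0},\qquad q=pr+\ell_0=\frac{p(r+p)}{1+rp}.
\]
Then $0<q<p$, $s_0<p$ and $\ell_0/p-p=-rq$. Let ${\bf b}=(1,1/p,1/s_0)^T$, and let $\Q_0$ be $\Q$ with $a_1=a_2=0$. As $p\to1$, we have $s_0\to\sqrt{1-r}$ and ${\bf b}^T\Q_0^{-1}{\bf b}\to\frac2{1+r}+\frac1{1-r}\le\frac{10}3$. We can therefore fix $p$ so that
\begin{equation}\label{margin}
\tfrac12<s_0<p<1,\qquad {\bf b}^T\Q_0^{-1}{\bf b}<4 .
\end{equation}
Define the small parameter $\omega>0$ by
\begin{equation}\label{omega}
\omega^2=\frac{r\ell_0}{1+rq}\,\big[pa_2-qa_1+(1-q)\ell_0\nu\big].
\end{equation}
The bracket is at least $(p-q)a_2+(1-q)\ell_0\nu$, so $a_1,a_2,\nu=O(\omega^2)$. Set
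\[
\ell_1=\frac{p(1+rq)}{2(1+rp)},\qquad \ell=\ell_0+\omega\ell_1,
\]
and let $s=s_0+O(\omega)$ be the positive root of $\ell/s-s=A\omega$. With $\y^*=(1,p,s)^T$, ${\bf D}={\rm diag}(\y^*)$ and $c^*=\ell(1+\nu p+\nu s)$, choose
\[
\hat\h=\y^*+c^*\Q^{-1}{\bf D}^{-1}{\bf 1}.
\]
Its entries are positive for small $\omega$, since $p>r$.

\emph{Existence of the cycle.} With these choices, $\z=\y-\y^*$ satisfies exactly
\[
\dot\z=\big[-{\bf D}\Q+c^*{\bf D}^{-1}-\ell\,{\bf 1}(1,\nu,\nu)\big]\z-\z\circ\Q\z .
\]
Substitute
\[
z_1=\frac{\omega^2}{r\ell_0}(r\eta+\zeta),\qquad z_2=\frac{\omega^2}{r\ell_0}(q\zeta-\eta),\qquad z_3=\omega\xi .
\]
For bounded $(\xi,\eta,\zeta)$, the three equations read
\begin{align*}
\dot z_1&=-(z_1+rz_2)-(a_1+\ell_0\nu)z_3+O(\omega^4),\\
\dot z_2&=-q(z_1+rz_2)-\omega\ell_1(z_1-z_2/p)-(pa_2+\ell_0\nu)z_3+O(\omega^4),\\
\dot z_3&=-\ell_0z_1+A\omega z_3-z_3^2+O(\omega^3).
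\end{align*}
The combinations $qz_1-z_2$ and $z_1+rz_2$ equal $\omega^2(1+rq)/(r\ell_0)$ times $\eta$ and $\zeta$, respectively. Using (\ref{omega}), and denoting derivatives with respect to $\omega t$ by primes, we obtain
\begin{align*}
\xi'&=A\xi-\eta-\xi^2-\zeta/r+O(\omega),\\
\eta'&=\xi+\frac\eta2+\frac{p-q}{2(1+rp)}\,\zeta+O(\omega),\\
\omega\zeta'&=-(1+rq)\zeta+O(\omega).
\end{align*}
The remainders are polynomials in $(\xi,\eta,\zeta)$. Their coefficients are smooth in $\omega$ and in the bounded parameters $(a_1,a_2,\nu)/\omega^2$. At $\omega=0$, $\zeta=0$, we recover (\ref{osc}). By Lemma \ref{planar} and Fenichel's theorem, (\ref{three}) has a hyperbolic attracting periodic orbit for all small $\omega$. The orbit lies within $O(\omega)$ of $(1,p,s_0)$. By (\ref{margin}), it is inside the region where (\ref{three}) is valid.

\emph{The inactive taps.} For any index $j$, the Cauchy--Schwarz inequality gives, on the orbit,
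\[
[\R(\h-\w)]_j^2\le(\h-\w)^T\R(\h-\w)=\ell_0^2\,{\bf b}^T\Q_0^{-1}{\bf b}+O(\omega).
\]
For an inactive tap, $\gamma_j\le\frac12+O(\omega)$, while $c=\ell_0+O(\omega)$. By (\ref{margin}), for small $\omega$,
\begin{equation}\label{inactive}
\gamma_j\,\big|[\R(\h-\w)]_j\big|<c,
\end{equation}
with a margin independent of $j$ and $L$. Near the orbit, each inactive weight therefore moves to zero at a speed bounded below, and then stays there. This takes a time of the order of the initial distance from the orbit. The orbit is thus a stable limit cycle in $\mathbb R^L$. Taking $N$ large, and then $L$ large, proves (a).

\emph{Proof of (b).} Choose a large $N$ with $r_N\ne0$, so that $a_2>0$, and carry out the construction with $\nu=0$. Keep the resulting $\hat\h$ and $\ell$ fixed. For length $L$, take $\lambda=\ell/(1+(L-3)\rho_g)$.

For $\y$ near the orbit, the active gains are $O(1/L)$ and the other gains are all equal. By the mean ergodic theorem, $\x^T\G\x\to1$ in mean square, uniformly in $\y$. Also $\sum_i|\partial g_i/\partial y_l|=O(1/L)$. Hence, uniformly in $i$ and $j$,
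\[
|B_{ij}-R_{ij}|\le\delta_P^{-1}\big(E[x^4]\,E[(\x^T\G\x-1)^2]\big)^{1/2}\to0,\qquad
\left|\frac{\partial B_{ij}}{\partial y_l}\right|\le\frac{1+\delta_P}{\delta_P^2}\,E[x^4]\,O(1/L).
\]
The active equations of the exact flow, multiplied by $\Gamma$, thus converge in $C^1$ to (\ref{three}) with $\nu=0$. The hyperbolic orbit persists, and (\ref{inactive}) holds with $\B$ in place of $\R$.
\end{proof}

Theorems \ref{white} and \ref{color} give a dichotomy. If $r_k\to0$ and $\rho_g\le1/2$, \emph{the model flow converges for all lengths, systems, attractor strengths and initial values if and only if the input is white.} For binary input, this is a statement about the exact flow. For other white inputs, such as Gaussian ones, we have not decided whether the exact flow always converges.

\subsection{Behavior of the Random Recursion}
We now make the following assumption, which allows the usual overlap between successive regressors.

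\smallskip
\noindent(A) The input is a bounded function of a stationary, uniformly ergodic Markov chain $Z(n)$. The noise is i.i.d., bounded, zero mean and independent of the chain. The initial vector $\w(0)$ is deterministic.
\smallskip

After enlarging the state, $\x(n)$ is a function of $Z(n)$. Let ${\cal F}_n$ be generated by $Z(k)$ and $v(k-1)$, $k\le n$. Write
\[
{\bf H}(\w,\x)=\frac{(1+\delta_P)\G\x\x^T(\h-\w)}{\x^T\G\x+\delta_P},\qquad {\bf f}(\w)=E[{\bf H}(\w,\x)]=\G\B(\h-\w).
\]
Both functions are globally Lipschitz in $\w$. The next lemma uses standard stochastic approximation arguments \cite{BMP}, \cite{BHS}.

\begin{lemma}\label{track}
Assume (A). Let $\Phi$ be the exact flow, $K$ a compact set, and $T,\Delta>0$. There is $\kappa>0$ such that, for all small $\bmu$ and all $n$, on the event $\w(n)\in K$,
\[
\Pr\Big(\max_{j\le\lceil T/\bmu\rceil}\|\w(n+j)-\Phi_{j\bmu}(\w(n))\|>\Delta\ \Big|\ {\cal F}_n\Big)\le e^{-\kappa/\bmu}.
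\]
The same holds for the model flow for all sufficiently large $\delta_P$, with $\kappa$ independent of $\delta_P$.
\end{lemma}
\begin{proof}
The data are bounded, so the iterates in question stay in a fixed ball. By uniform ergodicity, the function
\[
\Psi(\w,Z)=\sum_{k\ge0}E[{\bf H}(\w,\x(k))-{\bf f}(\w)\mid Z(0)=Z]
\]
is bounded and Lipschitz in $\w$ on that ball. It satisfies
\[
{\bf H}(\w,\x(k))-{\bf f}(\w)=\Psi(\w,Z(k))-E[\Psi(\w,Z(k+1))\mid{\cal F}_k].
\]
At $\w=\w(k)$, the right side is the sum of a bounded martingale difference, a telescoping term and a term $O(\bmu)$. The noise contributes another bounded martingale difference. Therefore
\[
\w(n+j)=\w(n)+\bmu\sum_{k=n}^{n+j-1}\big[{\bf f}(\w(k))-\lambda\sgn(\w(k))\big]+{\bf S}_j ,
\]
and for each $\Delta'>0$, Azuma's inequality bounds the conditional probability of $\max_j\|{\bf S}_j\|>\Delta'$ by $e^{-\kappa/\bmu}$, for some $\kappa>0$.

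It remains to see that small $\Delta'$ and $\bmu$ force the path to stay within $\Delta$ of the flow. Take any sequence of such paths starting in $K$, with $\bmu\to0$ and $\max_j\|{\bf S}_j\|\to0$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly. Along a further subsequence, the sign terms converge weakly to a function with values in $\Sgn$ of the limit path. The limit is thus the unique solution of the flow, as required.

All bounds above are uniform for $\delta_P\ge1$. Replacing $\B$ by $\R$ changes ${\bf S}_j$ by $O(1/\delta_P)$, which proves the last assertion.
\end{proof}

Call a compact set $K$ a \emph{trap} if it contains no equilibrium and $\Phi_T(K)\subset{\rm int}\,K$ for some $T>0$. Any small closed neighborhood of a stable limit cycle is a trap.

\begin{corollary}\label{long}
Assume (A), and let $\w(0)$ lie in a trap of the exact flow. There are $a,\kappa>0$ such that, for all small $\bmu$, the following has probability at least $1-e^{-\kappa/\bmu}$. On each of the first $\lfloor e^{\kappa/\bmu}\rfloor$ blocks of $\lceil T/\bmu\rceil$ iterations, the mean squared distance of $\w(n)$ from its block average is at least $a$. For large $\delta_P$, the same holds for a trap of the model flow.
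\end{corollary}
\begin{proof}
The variance of $\Phi_t(\w)$ over $0\le t\le T$ is continuous in $\w$ and positive on $K$, so it has a positive minimum. Choose $\Delta$ in Lemma \ref{track} so small that a block which follows the flow retains half of this minimum and ends in $K$. Take a union bound over the blocks, with $\kappa$ halved.
\end{proof}

\section{A Numerical Example}
The cycles of Theorem \ref{color} may coexist with stable equilibria, and need not be reached from $\w(0)={\bf 0}$. The following example has neither limitation. It is verified by direct calculation, without simulation. Put $\epsilon=0.01$ and take
\begin{equation}\label{ex}
\begin{gathered}
L=3,\qquad\rho_g=\epsilon,\qquad\delta=1,\qquad\lambda=\tfrac58\epsilon^2,\\
r_1=-\epsilon/4,\qquad r_2=-1+\epsilon^2,\qquad \h=[2.7875,\ 0.0315,\ 2.7875]^T .
\end{gathered}
\end{equation}
The input is close to a tone at a quarter of the sampling rate. The value of $\rho_g$ is the customary one. The value of $\delta$ is comparable to the largest weight, and keeps the outer taps from stalling at zero.

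Since $2r_1^2<1+r_2<2$, the matrix $\R$ is positive definite and is realized by a stable AR(2) process. With uniformly distributed innovations, this process satisfies (A). Indeed, its two step transition laws are translates of one uniform law on a parallelogram, so the initial state is forgotten geometrically in total variation.

\begin{theorem}\label{example}
For (\ref{ex}), the model flow has exactly one equilibrium $\w^*$, and it is unstable. The origin lies in a trap, and the solution from the origin converges to a nonconstant periodic orbit. In every period, the middle weight $w_1$ falls to the floor $\theta$ and rises above $1.08\,\theta$.
\end{theorem}
\begin{proof}
Write $\w=[M+d,\ \epsilon u,\ M-d]^T$. Then
\[
\R(\h-\w)=\big[\epsilon^2P-(2-\epsilon^2)d,\ \ \epsilon U,\ \ \epsilon^2P+(2-\epsilon^2)d\big]^T,
\]
where $P=2-M+\frac u4$ and $U=\frac74+\frac1{160}-u+\frac M2$.

\emph{Reduction to a plane.} We have $|P|\le28m$, $|\gamma_0-\gamma_2|\le2|d|$ and $\gamma_0+\gamma_2\ge2\epsilon m$. For $d>0$, the monotonicity of $\Sgn$ gives
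\[
2\Gamma\dot d\le(\gamma_0-\gamma_2)\epsilon^2P-(\gamma_0+\gamma_2)(2-\epsilon^2)d\le-3\epsilon md .
\]
The case $d<0$ is symmetric, and $\Gamma\le3m$. Hence $|d(t)|\le|d(0)|e^{-\epsilon t/2}$ for every solution. On the invariant plane $d=0$, put $\chi=\gamma_1/\gamma_0\ge\epsilon$. The flow there is
\begin{equation}\label{plane}
\dot M\in\epsilon^2g_0\Big[P-\tfrac58(2+\chi)\Sgn(M)\Big],\qquad
\dot u\in g_1\Big[U-\Big(\tfrac1{160}+\tfrac{5\epsilon}{4\chi}\Big)\Sgn(u)\Big].
\end{equation}
For $M>0$ and $0<u\le100$, the two brackets equal
\[
F_1=\frac34-M+\frac u4-\frac{5\chi}8,\qquad F_2=\frac74-u+\frac M2-\frac{5\epsilon}{4\chi},\qquad\text{with }\ \chi=\frac{\epsilon\max(1,M,u)}{\max(\epsilon,M)} .
\]

Let $K_0$ be the rectangle $0\le M\le\frac54$, $0\le u\le\frac74$. On $K_0$, we have $\chi\le\max(1,u)$, and hence $F_1\ge\frac3{32}-M$. Thus $F_1>0$ at $M=0$. Also $F_1<0$ at $M=\frac54$, $F_2\ge\frac12$ at $u=0$, and $F_2=\frac M2-\frac57\max(\epsilon,M)<0$ at $u=\frac74$. So on $K_0$, the flow is that of a Lipschitz vector field which points strictly inwards on the boundary.

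If $F_1=0$ in $K_0$, we obtain in turn $M\ge\frac3{32}$, $\chi<0.19$, $M>0.63$ and $\chi<0.028$. Therefore
\begin{equation}\label{lower}
F_1=0\ \text{ in }K_0\quad\Longrightarrow\quad M>0.73+u/4 .
\end{equation}

\emph{Every equilibrium lies in $K_0$.} An equilibrium has $d=0$. If $M<0$, then (\ref{plane}) gives $P<0$, so $u<4M-8<0$. This makes $U>0$, whereas (\ref{plane}) requires $U<0$. Hence $M\ge0$. If $u\le0$, then $U>\frac1{160}+\frac54$, which (\ref{plane}) also excludes. So $u>0$ and $F_2=0$, and either $M=0$ or $F_1=0$.

It follows that $u<\frac74+\frac M2$ and $M<\frac34+\frac u4$, whence $u<\frac52$ and $M<\frac74$. If $u\ge\frac74$, then $F_2\le\frac M2-\frac5{4u}\max(\epsilon,M)<0$. Thus $u<\frac74$ and $M<\frac54$. The equilibrium lies in $K_0$, and so $F_1=F_2=0$.

\emph{Uniqueness and instability.} If $M\ge\max(1,u)$, then $F_1<0$. If $\epsilon<M<1$ and $u\le1$, then $F_2=\frac74-u-\frac34M>0$. By (\ref{lower}), an equilibrium therefore has $u>\max(1,M)$ and $M>0.98$. In this region, after multiplication by $\Gamma/\epsilon$, the flow is
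\begin{equation}\label{smooth}
\dot M=\epsilon M\Big(\frac34-M+\frac u4-\frac u{160M}\Big),\qquad \dot u=\frac{5-2u}4\,\big(\varphi(u)-M\big),\qquad \varphi(u)=\frac{u(7-4u)}{5-2u}.
\end{equation}
The function $\varphi$ is concave for $u<\frac52$, with maximum $\frac{13}2-\sqrt{30}<1.023$. Since $\varphi(1)=1$ and $\varphi(1.3)=0.975$, equilibria correspond to zeros in $(1,1.3)$ of
\[
\psi(u)=\varphi(u)-\frac34-\frac u4+\frac{5-2u}{160(7-4u)} .
\]
On this interval, $\psi''=-60(5-2u)^{-3}+0.3(7-4u)^{-3}<0$. Moreover, $\psi(1)>0$, $\psi(1.11)>0.001$ and $\psi(1.12)<-0.0005$. There is thus exactly one equilibrium, and it has $1.11<u^*<1.12$ and $1.022<M^*<1.023$. The Jacobian of (\ref{smooth}) there has entries
\begin{align*}
J_{11}&=\epsilon(\tfrac34-2M^*+\tfrac{u^*}4)\in(-0.0102,\,0), & J_{12}&=\epsilon(\tfrac{M^*}4-\tfrac1{160})>0.0024,\\
J_{21}&=\tfrac{u^*}2-\tfrac54<-0.69, & J_{22}&=\tfrac74-2u^*+\tfrac{M^*}2\in(0.02,\,0.042).
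\end{align*}
Its trace and determinant are positive, so $\w^*$ is a source within the plane.

\emph{The trap and the cycle.} Remove from $K_0$ a small open ellipse around $\w^*$, chosen as a sublevel set of a quadratic form that increases along the flow. The remaining set $K_1$ is mapped by $\Phi_1$ into its interior in the plane. By continuity and the contraction of $d$, the set $K=\{(M,u)\in K_1,\ |d|\le d_0\}$ is a trap with $T=1$ for small $d_0>0$. It contains the origin. By the Poincar\'e--Bendixson theorem, the solution from the origin converges to a periodic orbit $\cal C$ that surrounds $\w^*$. In particular, $\cal C$ has a point with $M=M^*$ and $u>u^*$, at which $w_1/\theta=u/M^*>1.08$.

Suppose that $\cal C$ never reached the floor, so that $u>\max(1,M)$ on $\cal C$. Applying (\ref{lower}) at the minimum of $M$ gives $M>0.98$ throughout, and (\ref{smooth}) applies. Denote averages over a period by $\langle\cdot\rangle$. Averaging $\dot u/(5-2u)$ and $\dot M/M$ gives
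\[
1.023>\langle\varphi(u)\rangle=\langle M\rangle>0.75+0.2436\,\langle u\rangle ,
\]
so $\langle u\rangle<1.121$. The average divergence of (\ref{smooth}) along $\cal C$ is then
\[
1.7575-1.9975\langle u\rangle+0.48\langle M\rangle>2.1175-1.881\langle u\rangle>0 .
\]
Thus $\cal C$ would be repelling, and could not attract the solution from the origin.
\end{proof}

For large $\delta_P$, Corollary \ref{long} shows that the actual filter, started from zero, keeps moving for an exponentially long time. In this example we can also let $n\to\infty$ first.

\begin{corollary}\label{steady}
Assume (\ref{ex}) and (A), with noise variance $\sigma_v^2>0$. For every sufficiently large $\delta_P$ and every $\w(0)$, the recursion (\ref{alg}) satisfies
\[
\liminf_{\mu\to0}\ \inf_{\bar\w\in\mathbb R^3}\ \limsup_{n\to\infty}E\|\w(n)-\bar\w\|^2>0 .
\]
\end{corollary}
\begin{proof}
We first show that the filter does not remain near $\w^*$, by comparing escape probabilities in the manner of \cite{FW}. Let $K$ be the trap above, and use blocks of $N=\lceil1/\bmu\rceil$ iterations. By Lemma \ref{track}, a block that starts in $K$ ends outside $K$ with probability at most $e^{-\kappa/\bmu}$. Here $\kappa$ is the same for all large $\delta_P$.

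For a small $\beta>0$, change the probability measure by the density
\[
\Lambda=\prod_{k=n}^{n+N-1}\big(1+\beta x(k-1)v(k)/\sigma_v^2\big).
\]
Given the chain, the factors are positive and independent, with mean $1$. So the law of the chain is unchanged, and $E[\Lambda^2\mid{\cal F}_n]\le e^{C\beta^2/\bmu}$ for a constant $C$. Under the new measure, $v(k)-\beta x(k-1)$ is a bounded martingale difference during this block. That is the only property of the noise used in Lemma \ref{track}. The lemma therefore applies to the block, with $\h$ replaced by $\h+\beta[0,1,0]^T$.

The modified model flow preserves the plane $d=0$. In unit time, it moves $\w^*$ by
\[
\beta\Big(\int_0^1e^{t{\bf J}}\,dt\Big)\G(\w^*)\R\,[0,1,0]^T+O(\beta^2),
\]
where $\bf J$ is the Jacobian of (\ref{model}) within the plane. The integral is invertible, since the eigenvalues of $\bf J$ have positive real parts. Fix $\beta$ so small that $C\beta^2<\kappa/2$, and that the displaced point lies in the removed ellipse and differs from $\w^*$. The unmodified flow then carries it into ${\rm int}\,K$, say after a total time $l\in\mathbb N$. By continuity, the same holds for all starting points in a closed ball $W$ around $\w^*$. We take $W$ disjoint from $K$; it does not depend on $\delta_P$.

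Let $\delta_P$ be large and $\bmu$ small. On the event $\w(n)\in W$, the new conditional probability of $\w(n+lN)\in K$ is at least $1/2$. By the Cauchy--Schwarz inequality, the original one is at least $\frac14e^{-\kappa/(2\bmu)}$. Hence
\[
\Pr(\w(n+lN)\in K)\ge\Pr(\w(n)\in K)-le^{-\kappa/\bmu}+\tfrac14e^{-\kappa/(2\bmu)}\Pr(\w(n)\in W).
\]
Averaging over $n$ gives
\begin{equation}\label{rare}
\liminf_{n\to\infty}\Pr(\w(n)\in W)\le4l\,e^{-\kappa/(2\bmu)} .
\end{equation}

For large $\delta_P$, we have $\B\succeq\R/2$, so $\|{\bf f}(\w)\|$ is at least a fixed positive multiple of $\|\h-\w\|$. The equilibria of the exact flow are therefore uniformly bounded. As $\delta_P\to\infty$, their limit points are equilibria of the model flow. We may thus fix $\delta_P$ so large that they all lie in ${\rm int}\,W$.

Suppose now that $\limsup_nE\|\w(n)-\bar\w_\mu\|^2\to0$ along a sequence $\mu\to0$. Take expectations in (\ref{alg}) and average over $n$. Since $E\w(n)$ is bounded in $n$ and $\bf H$ is globally Lipschitz, we get
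\[
{\bf f}(\bar\w_\mu)=\lambda{\bf s}_\mu+o(1),
\]
where ${\bf s}_\mu$ is a limit point of the time averages of $E\sgn(\w(n))$. Thus $\bar\w_\mu$ is bounded, and along a subsequence $\bar\w_\mu\to\bar\w$ and ${\bf s}_\mu\to{\bf s}$. Chebyshev's inequality gives ${\bf s}\in\Sgn(\bar\w)$. So $\bar\w$ is an equilibrium of the exact flow, and lies in ${\rm int}\,W$. By Chebyshev's inequality again, the left side of (\ref{rare}) tends to $1$. Its right side tends to $0$, a contradiction.
\end{proof}

Corollary \ref{steady} does not exclude convergence of $E\w(n)$ at a fixed step size, since noise may randomize the phase of the oscillation. It shows that, in this example, no reduction of the step size makes the weights concentrate in mean square at such a limit.

\end{document}
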